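# Sustained separable effects when lapses in adherence are under-reported with a known reporting law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of sustained treatment need the time at which each participant first left the protocol, but trials often record only the lapses that participants admit. We study the g-formula for a sustained separable effect, which includes the usual per-protocol g-formula, when a participant reports each lapse independently with a personal probability $\theta$. We assume that $\theta$ is independent of the other variables, that its law $G$ is known and has a finite negative moment on $(0,1]$, that follow-up continues after lapses, and that the g-formula weights are bounded.

The effect is then identified by cloning each participant, censoring the $j$th clone at the $j$th reported lapse, and attaching explicit signed weights. Consider models containing at most $2^d$ laws for the data up to the first true lapse, with $d=o(n)$. Consistent estimation, uniformly over such models and over the number of visits, is possible if and only if the Mellin transform of $G$ has no zero in the open right half-plane. Suppose further that some lapses go unreported and that the transform satisfies a lower bound, which holds for constant and for beta-distributed $\theta$. Then the worst-case minimax error is $(d/n)^{\gamma}$ up to logarithms, where $\gamma=\min\{1/2,\ q/(2-2q)\}$ and $q$ is the top of the support of $G$.

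*Keywords:* sustained effects, separable effects, adherence, misclassification, clone-censor-weight, minimax rates.

## 1. Introduction

Many decisions depend on what a treatment does when it is taken as prescribed throughout follow-up [3]. The standard analysis censors participants at their first deviation and corrects for this censoring by weighting or by the g-formula [4]. González-Pérez, Wanis, Sarvet and Stensrud [1] extended this analysis to separable effects [5]. They used a *strategy-centered* encoding, which records the initial treatment and, at each visit, whether the participant adhered to it. They conjectured that this encoding would lead to further results.

Their theory takes adherence to be observed. In their analysis of the Systolic Blood Pressure Intervention Trial (SPRINT) [2], a participant counts as adherent on the basis of his or her own statement. Undisclosed lapses then contaminate every risk set, and participants may differ in their willingness to disclose. We ask whether sustained effects can be learned from such data when there are many visits.

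Corrections for mismeasured compliance exist, based for example on biomarkers [6], and measurement error has been studied for dynamic regimes [7]. To our knowledge, that work gives no guarantees that are uniform in the number of visits.

The closest mathematical results concern lossy population recovery [8, 9, 10]. In our terms, this is the problem of estimating the probability of never lapsing when all participants share one reporting probability $q$. Polyanskiy, Suresh and Wu [10] found its rate to be $n^{-\gamma}$ up to logarithms. The exponent $\gamma$ is therefore theirs, as is the use of linear programming with the three-lines theorem, which builds on [9]. Our target differs in two ways. It is a nonlinear functional of the joint law of the first lapse and the covariate history, and the reporting probability varies between people. Mellin transforms are a familiar tool for multiplicative errors in density estimation [11].

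We assume a known reporting law with a negative moment, reporting that is independent of the other variables, and bounded weights. Under these assumptions we prove three things.

1. A signed version of clone-censor-weight identifies the effect (Theorem 1).
2. Estimation uniformly in the number of visits is possible exactly when the Mellin transform of the reporting law has no zero with positive real part (Theorem 2).
3. Under a quantitative version of this condition, and unless reporting is perfect, the worst-case minimax error for models of size $2^d$ is $(d/n)^\gamma$ up to logarithms (Theorems 3 and 4). The exponent depends on the most candid participants, not on the average. The lower bound also shows that any under-reporting rules out, in the worst case, the second-order rate $n^{-1/2}+d/n$ associated with doubly robust estimation.

Section 2 describes the data and compares the encodings. Section 3 defines the target. Identification is treated in Section 4 and estimation in Section 5. Section 6 gives examples, and the proofs are in the appendices.

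## 2. Encodings of true and reported adherence

We use the variables of [1] at visits $k=1,\dots,K$, in the order
$$
Z,\ L_{D,0},\ L_{Y,0},\ \dots,\ C_k,\ R_k,\ D_k,\ Y_k,\ L_{D,k},\ L_{Y,k},\ \dots
$$
Here $Z\in\{0,1\}$ is the initial treatment, $C_k$ indicates loss to follow-up and $R_k$ indicates true adherence. The competing event is $D_k$, the event of interest is $Y_k$, and the $L$'s are covariates with countable support. After an event or loss to follow-up, later variables take fixed values: event indicators are carried forward, and no further lapse or loss occurs.

Let $\Lambda=\{k:R_k=0\}$ be the set of *lapses*, and let $X$ collect all variables other than the $R_k$. We suppose that $X$ continues to be recorded after a lapse.

Write $O^{[k]}$ for the record that agrees with $X$, has $R_1=\dots=R_{k-1}=1$, and stops at $R_k=0$. Write $O^{[\infty]}$ for the record that agrees with $X$ and has no lapse. Each of these is a function of $X$. The *strategy-centered record* is
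$$
O=O^{[\min\Lambda]},\qquad \min\emptyset=\infty ,
$$
and we denote its law by $P$. We never restrict what happens after the first lapse.

**Assumption 1 (Reporting).** Each individual has an unobserved $\theta\in[0,1]$ with known law $G$, independent of $(X,\Lambda)$. Given $(\theta,X,\Lambda)$, each lapse is reported independently with probability $\theta$, and no other visit is reported. Furthermore, $0<\int_{(0,1]}\theta^{-\epsilon_0}\,dG<\infty$ for some $\epsilon_0>0$.

We observe $n$ independent copies of $X$ and of the reported visits $T_1<T_2<\cdots$. We set $T_j=\infty$ if there are fewer than $j$ reports. An atom of $G$ at zero represents people who never disclose. Define
$$
m(s)=\int_{(0,1]}\theta^s\,dG(\theta),\qquad q=\max\operatorname{supp}G,\qquad \gamma=\min\Big\{\frac12,\frac{q}{2(1-q)}\Big\},
$$
with $\gamma=1/2$ when $q=1$. We call $m$ the Mellin transform of $G$.

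The treatment-centered encoding records the whole treatment history, and hence all of $\Lambda$. In general, the law of $\Lambda$ cannot be recovered in a stable way. Below, TV denotes total variation distance.

**Proposition 1.** *Under Assumption 1, there are two laws for $\Lambda$, each giving probability at least $1/2$ to $\emptyset$, that are at distance $1/2$ in TV, while the laws of the reports are at distance $m(K)/2$. If $G(\{1\})=0$, this distance tends to zero as $K\to\infty$.*

In contrast, Theorem 3 gives conditions under which the law of $O$ is recovered in TV at a rate free of $K$.

## 3. Sustained separable effects

Fix $z_Y,z_D\in\{0,1\}$. List the $D$, $Y$ and $L$ variables in temporal order as $V=(V_1,\dots,V_M)$, and call them *responses*. Put $z(i)=z_D$ if $V_i$ is a $D$ or $L_D$ variable, and $z(i)=z_Y$ otherwise. Define
$$
Q(v)=\prod_{i=1}^M P\big(V_i=v_i\mid \overline V_{i-1}=\overline v_{i-1},\ Z=z(i),\ \text{no lapse or loss before }V_i\big), \tag{1}
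$$
and let $\nu(P)=Q(Y_K=1)$.

This is the g-formula of [1, Theorem 1]. Under Assumptions 1–4 of that paper, it equals the counterfactual risk $\mathbb P(Y_K^{z_Y,z_D,\overline c=0,\overline r=1}=1)$. Contrasts of these risks are the sustained separable effects, and $z_Y=z_D$ gives the usual per-protocol risk. Our results concern the functional $\nu(P)$.

Let $o_z(v)$ be the record with $Z=z$, responses $v$, no lapse and no loss. Fix $\kappa\in(0,1/16]$.

**Assumption 2 (Bounded weights).** The law $Q$ is well defined, and $\kappa\,Q(v)\le P(o_z(v))$ for all $v$ and $z\in\{z_Y,z_D\}$.

We write $\mathcal P_\kappa$ for the laws that satisfy this condition. When $z_Y=z_D$, it says that the cumulative probability of initiating, adhering and remaining under follow-up is at least $\kappa$. In general, it bounds weights of the kind used in [1] along every path.

Throughout, the unsubscripted letters $c$ and $C$ denote positive constants that depend only on $G$ and $\kappa$.

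## 4. Identification

Censoring at the first reported lapse discards information that is needed.

**Proposition 2.** *Under Assumption 1, if $\mathbb E\theta<1$, the law of $O^{[T_1]}$ does not determine $\nu(P)$, even for $K=1$.*

Instead, we censor a separate clone at each report. For a function $\varphi$ of a record and weights $w\in\mathbb R^K$, define the observable quantity
$$
\varphi^w=\varphi(O^{[\infty]})+\sum_{j=1}^K w_j\big\{\varphi(O^{[T_j]})-\varphi(O^{[\infty]})\big\}. \tag{2}
$$
The conventional analysis takes $w=e_1=(1,0,\dots,0)$.

**Theorem 1.** *Under Assumption 1, let*
$$
w_j=\sum_{l=1}^{j}\binom{j-1}{l-1}\frac{(-1)^{l-1}}{m(l)}. \tag{3}
$$
*Then $\mathbb E(\varphi^w\mid X,\Lambda)=\varphi(O)$ for every $\varphi$. In particular, $P$ is identified, and so is $\nu(P)$ whenever it is defined.*

See Appendix A for the proofs of Theorem 1 and Propositions 1 and 2.

Thus (2) is a corrected score in the sense of [13]. It can be applied to any estimating function of $O$, including those for adherence and outcome models and the doubly robust one of [1]. At each fixed value of the nuisance functions, the mean of the estimating function is unchanged. However, the weights (3) can grow exponentially in $j$, so identification says little about long follow-up.

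## 5. Estimation

### 5.1. A criterion for uniform consistency

Even with exact adherence data, the g-formula requires a model. We call $\mathcal M\subset\mathcal P_\kappa$ a *model of size $d$* if it has at most $2^d$ elements. Define
$$
\mathcal R(n,d)=\sup_{K}\ \sup_{\mathcal M\text{ of size }d}\ \inf_{\widehat\nu}\ \sup\ \mathbb E\,|\widehat\nu-\nu(P)| .
$$
The last supremum is over all laws of $(X,\Lambda)$ for which $P\in\mathcal M$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $m$ has no zero with $\operatorname{Re}s>0$, then $\mathcal R(n,d_n)\to0$ whenever $d_n/n\to0$.*

*(b) If $m(s)=0$ for some $s$ with $\operatorname{Re}s>0$, then for every $n$,*
$$
\mathcal R(n,1)\ \ge\ \frac19\Big\{\sum_{i\ge0}\Big|\binom si\Big|\Big\}^{-1}>0 .
$$

Part (a) is proved in Appendix C.2 and part (b) in Appendix D.2. In part (b), the model has two elements, the adherence probabilities are known, and $K$ is polynomial in $n$.

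### 5.2. A regularized cloning estimator

For rates we need a quantitative form of the criterion.

**Assumption 3 (Regular reporting).** For some $b\ge0$ and $c>0$, we have $|m(s)|\ge c\,q^{\operatorname{Re}s}(1+|s|)^{-b}$ whenever $\operatorname{Re}s\ge0$.

Let $\Theta$ be the $K\times K$ matrix with entries
$$
\Theta_{ji}=\binom{i-1}{j-1}\int\theta^j(1-\theta)^{i-j}\,dG\quad(j\le i),\qquad \Theta_{ji}=0\quad(j>i).
$$
The entry $\Theta_{ji}$ is the probability that the $i$th lapse produces the $j$th report. Put $\delta=\sqrt{d/n}$, and choose $w$ to solve the linear program
$$
\min_w\ \big\{\delta\|w\|_1+\|e_1-\Theta^{\top}w\|_1\big\}. \tag{4}
$$
Following Yatracos [14], let $\widehat P$ minimize
$$
\max_A\big|\widehat{\mathbb E}_n (1_A)^w-P'(A)\big|
$$
over $P'\in\mathcal M$. Here $\widehat{\mathbb E}_n$ is the sample mean, and $A$ ranges over the sets $\{o:P_1(o)>P_2(o)\}$ with $P_1,P_2\in\mathcal M$.

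**Theorem 3.** *Suppose that Assumptions 1–3 hold. Let $\mathcal M$ have size $d$ with $1\le d\le n$; it need not contain $P$. Put*
$$
r_{n,d}=\begin{cases}(d/n)^{1/2},&q>1/2,\\ (d/n)^{\gamma}\log^{C}(en/d),&q\le1/2,\end{cases}
\qquad
\varepsilon=1\wedge\Big\{\min_{P'\in\mathcal M}\mathrm{TV}(P,P')+r_{n,d}\Big\}.
$$
*Then, for every $K$,*
$$
\mathbb E\,\mathrm{TV}(\widehat P,P)\le C\varepsilon,\qquad \mathbb E\,|\nu(\widehat P)-\nu(P)|\le C\varepsilon\log(e/\varepsilon).
$$
*If $q>1/2$, the exact weights (3) also satisfy $\sum_{j\ge1}|w_j|<\infty$.*

See Appendix C.1 for a proof. The approximation term allows parametric models to be handled by discretization. Suppose, for instance, that there are $p$ bounded parameters and that $P$ is Lipschitz in them, in TV, with a constant polynomial in $K$. Then a net with $d=O\{p\log(Knp)\}$ approximates every member to within $1/n$.

The estimator tolerates some violation of Assumption 1.

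**Corollary 1.** *Suppose that the conditions of Theorem 3 hold, except that the reports are generated as in Assumption 1 from a random subset $\Lambda'\subset\Lambda$. If $\mathbb P(\min\Lambda'\ne\min\Lambda)\le\eta$, the two error bounds hold with $\varepsilon$ replaced by $1\wedge(\varepsilon+\eta)$.*

This covers reporting probabilities $\theta\zeta_k$, where the $\zeta_k\in[1-\eta,1]$ are unknown functions of all lapses, covariates and outcomes.

### 5.3. Optimality

**Theorem 4.** *Suppose that Assumption 1 holds and $\mathbb E\theta<1$. For $n\ge2$ and $1\le d\le n$,*
$$
\mathcal R(n,d)\ \ge\ c\,(d/n)^{\gamma}/\log^4 n .
$$
*The bound already holds with $K=2$ if $q\ge1/2$, and with $K=O(\log^2n)$ if $q<1/2$.*

See Appendix D.3 for a proof. Under Assumptions 1 and 3 with $\mathbb E\theta<1$, Theorems 3 and 4 determine $\mathcal R(n,d)$ up to powers of $\log n$.

The dependence on $d$ has no counterpart in population recovery. With exact adherence data, the two-visit model in our proof reduces to a point treatment with a discrete covariate, for which the error $n^{-1/2}+d/n$ is attainable [12]. With any under-reporting, the error is at least $\sqrt{d/n}$ up to logarithms. The reason is that undisclosed lapsers can fill covariate histories that are rare among true adherers. They then hide the confounding within those histories.

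## 6. Examples

**Constant reporting.** If $\theta\equiv q$, then $m(s)=q^s$, Assumption 3 holds, and
$$
w_j=q^{-1}\{-(1-q)/q\}^{j-1}.
$$
For $q>1/2$ we have $\sum_j|w_j|=1/(2q-1)$. For $q=1/3$ the exponent is $\gamma=1/4$.

**Beta reporting.** If $G=\mathrm{Beta}(a,b)$, then $m(s)$ is proportional to $\Gamma(a+s)/\Gamma(a+b+s)$, and Assumption 3 holds with $q=1$. Hence $\gamma=1/2$ however small the mean reporting probability is, although the constants depend on $G$.

For $b=1$, formula (3) gives $w=(1+1/a,\,-1/a,\,0,\dots)$, so two clones suffice. The law $\mathrm{Beta}(1/2,1)$ has mean $1/3$ and weights $(3,-2)$. Heterogeneity has thus doubled the exponent of the previous example.

**Two types.** Let $\theta=q$ with probability $p$, and $\theta=q'\in(0,q)$ otherwise. The zeros of $m$ lie on the line
$$
\operatorname{Re}s=\log\{(1-p)/p\}/\log(q/q').
$$
If $p>1/2$, Assumption 3 holds and the exponent is determined by $q$ alone. If $p=1/2$, Theorem 2(a) still gives uniform consistency. If $p<1/2$, uniform consistency is impossible.

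In particular, start from $\theta\equiv0.6$ and raise $\theta$ to $0.9$ for an unidentified 40% of participants. More lapses are now reported, yet uniform consistency is lost. The error floor in Theorem 2(b) can be numerically very small in such examples.

## 7. Discussion

When adherence is observed exactly, the two encodings of [1] describe the same analysis. Under under-reporting they separate. The law of the full treatment history is generally out of reach, whereas the law of the strategy-centered record can be recovered at a polynomial rate when reporting is regular. This supports the conjecture of [1]. In practice, covariates, outcomes and adherence reports should still be collected after a participant first admits a lapse.

Our results have several limits. The law $G$ must come from external validation. Reports may not influence later care, and they must cover the interval in which an event occurs. The estimator $\widehat P$ establishes attainability and need not be fast to compute. We have not determined the exact logarithmic factors, or the rate when Theorem 2(a) applies but Assumption 3 fails.

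## Appendix A. Proofs of the identification results

**Proof of Proposition 1.** With probability $1/2$, let $\Lambda=\emptyset$. Otherwise draw $\Lambda$ uniformly from the sets of even size under the first law, and from the sets of odd size under the second. The difference of the two laws is $2^{-K}\bigotimes_k(\delta_{\text{no lapse}}-\delta_{\text{lapse}})$. Given $\theta$, reporting multiplies each factor by $\theta$. Averaging over $G$ therefore multiplies the difference by $m(K)$. Finally, $m(K)\to G(\{1\})$. ∎

**Proof of Proposition 2.** Let $R_1$ be a fair coin, with no covariates, loss or competing event. Under the first law, $Y_1$ has mean $1-\mathbb E\theta$ among adherers and $0$ among lapsers. Under the second, these means are $0$ and $1$. Both laws give probability $\mathbb E\theta/2$ to a report. Both give probability $(1-\mathbb E\theta)/2$ to the event that there is no report and $Y_1=1$. The two values of $\nu$ differ by $1-\mathbb E\theta$. ∎

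**Proof of Theorem 1.** Let $k_1<k_2<\cdots$ be the lapses, and put $s_i=\varphi(O^{[k_i]})-\varphi(O^{[\infty]})$. Set $s_i=0$ if there is no $i$th lapse. Then $\varphi(O)=\varphi(O^{[\infty]})+s_1$. By the interpretation of $\Theta$, for any $w$,
$$
\mathbb E(\varphi^w\mid X,\Lambda)-\varphi(O)=\langle\Theta^\top w-e_1,\ s\rangle. \tag{5}
$$
For $a\in\mathbb R^K$, define the polynomial $F_a(u)=\sum_i a_i\,u(1-u)^{i-1}$. The binomial theorem gives
$$
F_{\Theta a}(u)=\int F_a(\theta u)\,dG(\theta). \tag{6}
$$
So the coefficient of $u^l$ in $F_{\Theta a}$ is $m(l)$ times the coefficient of $u^l$ in $F_a$. Since $a_1=F_a(1)$,
$$
a_1=\sum_{l\ge1}\frac1{m(l)}\sum_j(\Theta a)_j(-1)^{l-1}\binom{j-1}{l-1}=\langle w,\Theta a\rangle
$$
for the weights (3). Hence $\Theta^\top w=e_1$, and (5) vanishes. ∎

## Appendix B. Stability of the g-formula

A *clean prefix* is an initial segment of some $o_z(v)$ that includes $Z$. We write $P(o)$ for the probability that $O$ begins with $o$.

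Summing Assumption 2 over future responses gives $\kappa Q(\overline v_i)\le P(o)$ whenever $o$ is a clean prefix with responses $\overline v_i$ and $Z\in\{z_Y,z_D\}$. Also, for every $h\ge0$ and $z\in\{z_Y,z_D\}$,
$$
\mathbb E_Q\,h(o_z(V))\le\kappa^{-1}\,\mathbb E_P\,h(O). \tag{7}
$$
In this appendix, $P,P'\in\mathcal P_\kappa$, and $Q,Q'$ are the corresponding laws (1). Note that $|\nu(P)-\nu(P')|\le\mathrm{TV}(Q,Q')$.

**Lemma 1.** *If $\mathrm{TV}(P,P')=\varepsilon>0$, then $\mathrm{TV}(Q,Q')\le C\varepsilon\log(e/\varepsilon)$.*

*Proof.* Let $\mu=\min(P,P')$. Define $Q^\mu$ by (1), using the conditional probabilities of $\mu$ and fixing them arbitrarily where they are undefined. By symmetry, it suffices to bound $\mathrm{TV}(Q,Q^\mu)$.

Write $\mu=(1-\xi)P$. Revealing $O$ one variable at a time gives a $P$-martingale $\mathbb E_P(\xi\mid\text{prefix})$, with values in $[0,1]$ and mean $\varepsilon$. Let $\mathcal E$ be the set of $v$ for which this martingale stays at most $1/2$ along both $o_{z_Y}(v)$ and $o_{z_D}(v)$. Doob's inequality and (7) give $Q(\mathcal E^c)\le4\varepsilon/\kappa$.

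Let $\xi_i^-$ and $\xi_i^+$ be the values of the martingale just before and just after $V_i$ along $o_{z(i)}(v)$. On $\mathcal E$,
$$
\frac{Q^\mu(v)}{Q(v)}=\prod_i(1+x_i),\qquad x_i=\frac{\xi_i^--\xi_i^+}{1-\xi_i^-}\ge-\frac12 .
$$
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$
\mathrm{TV}(Q,Q^\mu)=\mathbb E_Q\Big(1-\frac{Q^\mu}{Q}\Big)^+\le Q(\mathcal E^c)+\mathbb E_Q\Big[1\wedge\Big|\sum_i x_i\Big|+\sum_i x_i^2\,;\ \mathcal E\Big].
$$
The expected quadratic variation of the martingale is at most $\mathbb E_P\xi^2\le\varepsilon$. By (7), the term $\sum_i x_i^2$ therefore contributes at most $8\varepsilon/\kappa$.

On $\mathcal E$, the sum $\sum_{i:z(i)=z}x_i$ is the value at $o_z(v)$ of a transform of the martingale. Its predictable multipliers are $-1(\xi^-\le1/2)/(1-\xi^-)$ at the relevant responses and zero elsewhere, so they are bounded by $2$.

Burkholder's inequality [15] states that a transform of a martingale $f$ by multipliers bounded by $1$ exceeds $y$ in absolute value with probability at most $2\|f\|_1/y$. Together with (7), it bounds the $Q$-probability that $\mathcal E$ occurs and our sum exceeds $y$ in absolute value by $4\varepsilon/(\kappa y)$. Integrating $1\wedge\{4\varepsilon/(\kappa y)\}$ over $y\in(0,1)$ for each $z$ completes the proof. ∎

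The next lemma uses a weaker distance. An *antichain* is a set of clean prefixes, none of which extends another. Put
$$
\|P-P'\|_*=\sup_{\text{antichains }\mathcal A}\Big|\sum_{o\in\mathcal A}\{P(o)-P'(o)\}\Big|.
$$
The proof adapts the Hellinger-process method [16, Chapters IV–V] to records that can be cut short.

**Lemma 2.** $\mathrm{TV}(Q,Q')\le C\|P-P'\|_*^{1/3}$.

*Proof.* Let $\zeta=\|P-P'\|_*$ and $\eta=\zeta^{2/3}$. If $\zeta=0$, then $Q=Q'$, so we may assume $0<\eta\le1/2$. On every antichain, $\sum|P(o)-P'(o)|\le2\zeta$.

Call a clean prefix $o$ *good* if $P>0$ and $|P'/P-1|\le\eta$ at $o$ and at all its clean initial segments. The minimal prefixes that are not good form an antichain, and their total $P$-mass is at most $2\zeta/\eta$.

Put $\Psi(o)=\{\sqrt{P(o)}-\sqrt{P'(o)}\}^2$, and consider a good, incomplete prefix $o$. There are two cases.

* *The next variable is a response*, with conditional laws $p$ and $p'$. The sum of $\Psi$ over the extensions of $o$ exceeds $\Psi(o)$ by $\sqrt{P(o)P'(o)}\,h^2(o)$, where $h^2(o)=\sum(\sqrt p-\sqrt{p'})^2$.
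* *The next variable is $C_k$ or $R_k$.* There is one clean extension $o'$. The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, and its partial derivatives at $(P(o),P'(o))$ are at most $\eta$ in absolute value. Hence
$$
\Psi(o')-\Psi(o)\ge-\eta\,\{P(o)-P(o')+P'(o)-P'(o')\}.
$$

The differences in the second case are probabilities of disjoint events, so the braces sum to at most $2$ over all $o$.

We now telescope up to the antichain formed by the minimal non-good prefixes and the good complete records. Since $\Psi\le|P-P'|$ and $P'\ge P/2$ at good prefixes,
$$
\sum_{\substack{o\text{ good}\\ \text{a response is next}}}P(o)\,h^2(o)\le\sqrt2\,(2\zeta+2\eta)\le6\eta .
$$

Under $Q$, let $o_i$ be the prefix of $o_{z(i)}(V)$ just before $V_i$, and let $I_i$ indicate that $o_i$ is good. Assumption 2 gives
$$
Q(\text{some }I_i=0)\le\frac{2\zeta}{\eta\kappa},\qquad S:=\mathbb E_Q\sum_iI_ih^2(o_i)\le\frac{6\eta}{\kappa}.
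$$
Let $x_i=I_i\{\sqrt{p'(V_i)/p(V_i)}-1\}$, with $p,p'$ taken at $o_i$. Given the past, $x_i$ has mean $-I_ih^2(o_i)/2$ and second moment at most $I_ih^2(o_i)$. Therefore
$$
\mathbb E_Q\sum_i x_i^2\le S,\qquad \mathbb E_Q\Big|\sum_i x_i\Big|\le\sqrt S+S/2 .
$$
If all $I_i=1$ and $\sum_i x_i^2\le1/4$, then
$$
1-Q'/Q=1-\prod_i(1+x_i)^2\le2\Big|\sum_i x_i\Big|+2\sum_i x_i^2 .
$$
It follows that $\mathrm{TV}(Q,Q')\le2\zeta/(\eta\kappa)+2\sqrt S+7S\le C\zeta^{1/3}$. ∎

## Appendix C. Proofs of the upper bounds

Write $m_q(s)=q^{-s}m(s)$. By Assumption 1, $m_q$ is analytic on $\operatorname{Re}s>-\epsilon_0$, and both $m_q$ and $m_q'$ are bounded on $\operatorname{Re}s\ge0$.

### C.1. Proof of Theorem 3 and Corollary 1

**Lemma 3.** *Suppose that Assumptions 1 and 3 hold. Let $a\in\mathbb R^K$ satisfy $\|\Theta a\|_\infty\le\delta\le1$. If $q>1/2$, then $|a_1|\le C\delta$. If $q\le1/2$ and $\|a\|_\infty\le1$, then $|a_1|\le C\delta^{2\gamma}\log^C(e/\delta)$.*

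*Proof.* For $\operatorname{Re}v>1/2$, put $A(v)=|v|/(\operatorname{Re}v-1/2)$. Summing a geometric series gives
$$
|F_a(1/v)|\le\frac{\|a\|_\infty}{|v|-|v-1|}\le\|a\|_\infty A(v). \tag{8}
$$

*Step 1: remove the heterogeneity.* Take an integer $B\ge2b+1$, and let $\psi(s)=1/\{m_q(s)(1+s)^B\}$. By Assumption 3, both $\psi$ and $\psi'$ are $O\{(1+|s|)^{-1}\}$ on the right half-plane. By the Paley–Wiener theorem,
$$
\psi(s)=\int_0^\infty e^{-st}k(t)\,dt
$$
with $k(t)$ and $tk(t)$ in $L^2$. Hence $k\in L^1$.

Let $H(v)=F_{\Theta a}(1/v)$. We claim that
$$
F_a(q/v)=\int_0^\infty k(t)\,\big[(1-v\partial_v)^BH\big](e^tv)\,dt. \tag{9}
$$
Indeed, by (6), a monomial $u^l$ of $F_a$ contributes $m(l)v^{-l}$ to $H$. It therefore contributes $m(l)(1+l)^B\psi(l)v^{-l}=(q/v)^l$ to the right side of (9).

By (8), $|H|\le\delta A$. On the disc of radius $(\operatorname{Re}v-1/2)/2$ around $v$, the function $A$ is at most $3A(v)$. Cauchy's estimates then give $|(1-v\partial_v)^BH|\le C\delta A^{B+1}$. Since $A(e^tv)\le A(v)$ for $t\ge0$, equation (9) yields
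$$
|F_a(1/v)|\le C\delta\Big(\frac{|v|}{\operatorname{Re}v-1/(2q)}\Big)^{B+1},\qquad\operatorname{Re}v>\frac1{2q}. \tag{10}
$$

*Step 2: evaluate at $v=1$.* Recall that $a_1=F_a(1)$. If $q>1/2$, then (10) applies at $v=1$ and gives the claim.

If $q\le1/2$, let $\epsilon=1/\{4\log(e/\delta)\}$. Consider the bounded analytic function $F_a(1/v)v^{-B-1}$ on the strip
$$
1/2+\epsilon\le\operatorname{Re}v\le1/(2q)+\epsilon .
$$
By (8), its modulus is at most $2^B/\epsilon$ on the left edge. By (10), it is at most $C\delta\epsilon^{-B-1}$ on the right edge. The point $v=1$ lies at a fraction $2\gamma(1-2\epsilon)$ of the width. The three-lines theorem gives
$$
|a_1|\le C\epsilon^{-B-1}\delta^{2\gamma(1-2\epsilon)}\le C\delta^{2\gamma}\log^{B+1}(e/\delta).\qquad∎
$$

**Proof of Theorem 3.** By linear programming duality, the value of (4) is
$$
\max\{a_1:\ \|a\|_\infty\le1,\ \|\Theta a\|_\infty\le\delta\}.
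$$
By Lemma 3, this is at most $Cr_{n,d}$.

By (5), $(1_A)^w$ has bias at most $\|e_1-\Theta^\top w\|_1$ for $P(A)$. Its absolute value is at most $1+\|w\|_1$. There are at most $4^d$ sets $A$. Let
$$
E=\max_A\big|\widehat{\mathbb E}_n(1_A)^w-P(A)\big|.
$$
Hoeffding's maximal inequality gives
$$
\mathbb E E\le\|e_1-\Theta^\top w\|_1+C(1+\|w\|_1)\sqrt{d/n}\le Cr_{n,d}.
$$

Let $P^*\in\mathcal M$ be closest to $P$. The distance $\mathrm{TV}(\widehat P,P^*)$ is attained on one of the sets $A$. By the definition of $\widehat P$, it is therefore at most $2\{E+\mathrm{TV}(P^*,P)\}$. Hence
$$
\mathrm{TV}(\widehat P,P)\le3\,\mathrm{TV}(P^*,P)+2E .
$$
This proves the first bound, without using Assumption 2. The second follows from Lemma 1 and Jensen's inequality, because $x\log(e/x)$ is increasing and concave on $[0,1]$.

Finally, $\Theta$ is triangular with diagonal entries $m(j)>0$, and the weights (3) satisfy $\langle w,\Theta a\rangle=a_1$. Hence
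$$
\sum_{j\le K}|w_j|=\max\{a_1:\|\Theta a\|_\infty\le1\}.
$$
For $q>1/2$, Lemma 3 bounds this by $C$ for every $K$. ∎

**Proof of Corollary 1.** The law of $O^{[\min\Lambda']}$ is within $\eta$ of $P$ in TV. Apply the first bound of Theorem 3 to that law. Then use the triangle inequality and Lemma 1. ∎

### C.2. Proof of Theorem 2(a)

**Lemma 4.** *Suppose that Assumption 1 holds and that $m$ has no zero with $\operatorname{Re}s>0$. For each $\eta>0$ there is a bounded function $g$ such that, with $\theta\sim G$,*
$$
\sup_{N\ge0}\big|\mathbb E\,g(\mathrm{Bin}(N,\theta))-1(N=0)\big|\le\eta .
$$

*Proof.* For finitely supported $g$, consider the sequence
$$
N\mapsto\int_{(0,1]}\mathbb E\,g(\mathrm{Bin}(N,\theta))\,dG .
$$
It tends to zero as $N\to\infty$. It suffices to show that $1(N=0)$ is a uniform limit of such sequences. An atom of $G$ at zero only adds the constant $g(0)G(\{0\})$, which can be subtracted from $g$.

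Suppose that it is not such a limit. By the Hahn–Banach theorem, some $\Delta\in\ell^1$ with $\Delta_0\ne0$ annihilates all these sequences. Let $F(u)=\sum_N\Delta_N(1-u)^N$. Taking generating functions gives
$$
\int_{(0,1]}F(\theta u)\,dG=0,\qquad0<u\le1. \tag{11}
$$

Put $f(t)=F(qe^{-t})$, and let $\mu$ be the image of $G|_{(0,1]}$ under $\theta\mapsto\log(q/\theta)$. The function $Nu(1-u)^{N-1}$ is bounded by $1$ on $(0,1)$, and its integral against $du/u$ is at most $1$. Thus $f'$ is bounded and integrable, so $f'\in L^2(0,\infty)$.

Differentiating (11) gives $\int f'(t+y)\,d\mu(y)=0$ for $t\ge0$. Hence $f'$ is orthogonal to all right translates of
$$
\phi(x)=\int_{[0,x]}e^{-(x-y)}\,d\mu(y).
$$
The Laplace transform of $\phi$ is $m_q(s)/(1+s)$. This function is outer in $H^2$ of the right half-plane, as we see from its canonical factorization [18, Chapter II]:

* It has no zeros, so there is no Blaschke factor.
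* It continues analytically across the imaginary axis, so there is no singular measure on that axis.
* There is no factor $e^{-as}$ with $a>0$, because $\mu$ charges every neighbourhood of $0$.

By the Beurling–Lax theorem [17], the right translates of a function with an outer Laplace transform span a dense subspace of $L^2(0,\infty)$. Hence $f'=0$. By analyticity, $F$ is constant, and by (11) the constant is zero. This contradicts $F(1)=\Delta_0\ne0$. ∎

**Proof of Theorem 2(a).** Fix $\eta>0$, and take $g$ from Lemma 4. For an antichain $\mathcal A$, write $P(\mathcal A)=\sum_{o\in\mathcal A}P(o)$.

At most one element of $\mathcal A$ is a prefix of $O^{[\infty]}$, and that element is determined by $X$. Suppose that it exists and contains $R_1,\dots,R_k$. Then $O$ has a prefix in $\mathcal A$ exactly when there is no lapse in visits $1,\dots,k$. In this case, define $g_{\mathcal A}$ as $g$ evaluated at the number of reports in those visits. If no such element exists, put $g_{\mathcal A}=0$. Then $|\mathbb E g_{\mathcal A}-P(\mathcal A)|\le\eta$.

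For each pair $P_1,P_2\in\mathcal M$, select an antichain with
$$
|P_1(\mathcal A)-P_2(\mathcal A)|\ge\|P_1-P_2\|_*/2 .
$$
Let $\widetilde P$ minimize $\max_{\mathcal A}|\widehat{\mathbb E}_ng_{\mathcal A}-P'(\mathcal A)|$ over $P'\in\mathcal M$, where the maximum is over the selected antichains. If $P\in\mathcal M$, then
$$
\mathbb E\|\widetilde P-P\|_*\le4\,\mathbb E\max_{\mathcal A}\big|\widehat{\mathbb E}_ng_{\mathcal A}-P(\mathcal A)\big|\le4\eta+C\|g\|_\infty\sqrt{d/n}.
$$
The function $g$ does not depend on $K$ or $\mathcal M$. Lemma 2 and Jensen's inequality now give $\limsup_n\mathcal R(n,d_n)\le C\eta^{1/3}$. Let $\eta\to0$. ∎

## Appendix D. Proofs of the lower bounds

### D.1. A family of trials

For a summable sequence $\Delta=(\Delta_i)_{i\ge0}$, define
$$
(\Phi\Delta)_j=\sum_i\Delta_i\,\mathbb P\{\mathrm{Bin}(i,\theta)=j\},\qquad\theta\sim G .
$$
Call $(\Delta,\Gamma)$ *admissible* if
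$$
0<\Delta_0\le\tfrac14,\qquad\Gamma_0=0,\qquad|\Delta_i|\le\Gamma_i\ \ (i\ge1),\qquad\sum_i\Gamma_i\le\tfrac14 .
$$

Fix an admissible pair and $\tau\in[0,1/10]$. Let $Z$ be an independent fair coin. There is no loss to follow-up, no competing event, and no event before visit $K$. An individual has $N$ lapses, placed uniformly among visits $1,\dots,K-1$. A binary covariate $L$ is then measured, followed by $R_K$ and $Y_K$.

For $t\in[0,1]$, the joint probabilities of $N$ and $(L,R_K,Y_K)$ are as follows.

| $(L,R_K,Y_K)$ | $N=0$ | $N=i\ge1$ |
|---|---|---|
| $(1,1,1)$ | $t\Delta_0$ | $\Gamma_i+t\Delta_i$ |
| $(0,1,0)$ | $\pi_0-(2\tau+t)\Delta_0$ | $\Gamma_i-t\Delta_i$ |
| $(1,1,0)$ | $\tau\Delta_0$ | $0$ |
| $(1,0,0)$ | $\tau\Delta_0$ | $0$ |

Here $\pi_0=1-2\sum_i\Gamma_i\ge1/2$, so all entries are non-negative. Among those with $N=0$, adherence at visit $K$ has probability at least $1/2$ given $L$. Hence Assumption 2 holds with $\kappa=1/8$. Formula (1) gives
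$$
\nu=\frac{\Delta_0}{\pi_0}\,\phi_\tau(t),\qquad\phi_\tau(t)=t+\tau-\frac{\tau^2}{t+\tau},\qquad\phi_0(t)=t. \tag{12}
$$

Given their number, the reports in the first $K-1$ visits are uniformly placed, so their positions carry no information. We therefore analyse the experiment in which only their number is seen and $N$ is unbounded. A real trial uses $N\wedge(K-1)$ in place of $N$. This leaves (12) unchanged and alters the law of the sample by at most $2n\sum_{i\ge K}\Gamma_i$ in TV. We always choose $K$ so that this quantity is at most $1/100$.

Let $\mathbb P_t$ be the observed law of one individual. It is affine in $t$, and only the first two rows of the table depend on $t$. Both rows have $R_K=1$. Thus $d\mathbb P_t/d\mathbb P_0=1+tg$ for some function $g$ with $\mathbb E_0g=0$ and
$$
\mathbb E_0g^2\le2\chi^2,\qquad\chi^2:=\sum_j\frac{(\Phi\Delta)_j^2}{(\Phi\Gamma)_j}. \tag{13}
$$

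The bounds below also apply to contrasts. Replace $Y_K$ by a fair coin in the arm $Z=0$, which only garbles the data. Then the risk under $z_Y=z_D=0$ equals $1/2$, the risks under $z_Y=1$ still follow (12), and Assumption 2 holds for these risks with $\kappa=1/16$.

### D.2. Proof of Theorem 2(b)

Let $m(s)=0$ with $\sigma=\operatorname{Re}s>0$. Write $(1-x)^s=\sum_i\Delta_i'x^i$. Then $\Delta'_0=1$ and $|\Delta_i'|=|\binom si|=O(i^{-1-\sigma})$. The generating function of $\Phi\Delta'$ is
$$
\int\{\theta(1-y)\}^s\,dG=(1-y)^s\,m(s)=0 .
$$
Put $\Delta=\operatorname{Re}\Delta'/(4\|\Delta'\|_1)$ and $\Gamma_i=|\Delta_i|$ for $i\ge1$. This pair is admissible, and $\Phi\Delta=0$.

Take $\tau=0$ and $t\in\{0,1\}$. The two observed laws coincide before truncation. After truncation at $K=O(n^{1/\sigma})$, the laws of the two samples are within $1/50$ in TV. By (12), the two risks differ by at least $\Delta_0$. Le Cam's inequality gives
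$$
\mathcal R(n,1)\ge0.49\,\Delta_0\ge\frac1{9\|\Delta'\|_1}.\qquad∎
$$

### D.3. Proof of Theorem 4

If $q<1/2$, we may assume that $\theta\equiv q$. Indeed, data under $G$ can be simulated from such data by drawing $\theta\sim G$ and keeping each report with probability $\theta/q$.

**Lemma 5.** *Let $0<\delta\le1/2$. Suppose that either $q\ge1/2$ and $\mathbb E\theta<1$, or $\theta\equiv q<1/2$. Then there is an admissible pair with $\chi^2\le\delta^2$ and $\Delta_0\ge c\,\delta^{2\gamma}/\log(1/\delta)$. In the first case it is supported on $\{0,1\}$. In the second, $\sum_{i\ge K}\Gamma_i\le\exp\{-cK/\log(1/\delta)\}$.*

*Proof.* In the first case, take $\Gamma_1=1/4$ and $\Delta_0=\delta\sqrt{1-\mathbb E\theta}/2$, with all other entries zero. Then $\chi^2=\delta^2$.

In the second case we use a singular inner function, in the spirit of [10]. Put
$$
\beta=\frac{1-q}q,\qquad\lambda=\frac{\log(1/\delta)+q^{-2}}{\beta}\ge4,\qquad\rho=1-\frac1\lambda .
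$$
Let $f(x)=\exp\{-\lambda(1+x)/(1-x)\}=\sum_if_ix^i$. Since $|f|\le1$ on the unit disc, $|f_i|\le1$. Define
$$
\Delta_i=\frac{\rho^if_i}{4\lambda}\quad(i\ge0),\qquad\Gamma_i=\frac{\rho^i}{4\lambda}\quad(i\ge1).
$$
This pair is admissible and has the stated tail. Moreover, $\Delta_0=e^{-\lambda}/(4\lambda)$ and $1/\beta=2\gamma$, which gives the bound on $\Delta_0$.

Let $q'=1-\rho(1-q)\le q+1/\lambda$ and $r=q'/(\rho q)>1$. The generating function of $\Phi\Delta$ is $f(\rho(1-q+qy))/(4\lambda)$. For $|y|<r$, the argument of $f$ lies in the disc with centre $1-q'$ and radius $q'$. On that disc,
$$
\lambda\operatorname{Re}\frac{1+x}{1-x}\ge\lambda\Big(\frac1{q'}-1\Big)\ge\lambda\beta-q^{-2}=\log\frac1\delta .
$$
Cauchy's estimates give $|(\Phi\Delta)_j|\le\delta r^{-j}/(4\lambda)$.

The generating function of $\Phi\Gamma$ is $\{(q'-\rho qy)^{-1}-1\}/(4\lambda)$. Since $1-q'\ge1/4$, it follows that $(\Phi\Gamma)_j\ge r^{-j}/(16\lambda)$ for all $j\ge0$. Hence
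$$
\chi^2\le\frac{\delta^2}{\lambda(1-1/r)}=\delta^2q'\le\delta^2.\qquad∎
$$

**Proof of Theorem 4.** Let $d_0$ be a sufficiently large absolute constant.

Suppose first that $d<d_0$. Take $\tau=0$, $t\in\{0,1\}$ and $\delta^2=1/(8n)$. By (13), the $\chi^2$-divergence between the two samples is at most $e^{1/4}-1$ before truncation. Le Cam's inequality and Lemma 5 give $\mathcal R(n,d)\ge c\,n^{-\gamma}/\log n$, which suffices.

For $d\ge d_0$ we use moment matching [19], as [12] does for point treatments. Put
$$
J=\lfloor d/\log_2d\rfloor,\qquad\ell=\lceil\log_2J\rceil+3,\qquad\tau=\frac1{10\ell^2},\qquad\delta^2=\frac J{8n}.
$$
Add a baseline covariate that is uniform on $J$ strata. In stratum $j$, use the law of Appendix D.1 with parameter $t_j$. Then
$$
\nu=\frac{\Delta_0}{\pi_0}\cdot\frac1J\sum_j\phi_\tau(t_j).
$$

*Step 1: two priors.* Let $h(t)=\tau/(t+\tau)$. We claim that no polynomial $p$ of degree at most $\ell$ approximates $h$ to within $1/8$ on $[0,1]$. Such a polynomial would satisfy $p(0)-p(\tau)\ge1/4$. But Markov's inequality for polynomials gives
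$$
p(0)-p(\tau)\le2\ell^2\cdot\tfrac98\,\tau<\tfrac14 .
$$
By Chebyshev's alternation theorem, there are therefore two probability measures $\Pi_0,\Pi_1$ on a common set of $\ell+2$ points, with equal moments up to order $\ell$, whose means of $h$ differ by more than $1/4$. Their means of $\phi_\tau=t+\tau-\tau h$ then differ by more than $\tau/4$.

Draw the $t_j$ independently from $\Pi_0$ or from $\Pi_1$. The resulting model has at most $(\ell+2)^J\le2^d$ elements.

*Step 2: the mixtures are close.* Condition on the stratum sizes $n_j$. In stratum $j$, expand the likelihood ratio $\prod_i\{1+t_jg(x_i)\}$ into products over subsets of the observations. These products are orthogonal under $\mathbb P_0^{n_j}$, and the terms of order at most $\ell$ agree under the two priors. By (13), the TV distance in this stratum is at most
$$
\frac12\Big\{\sum_{k>\ell}\binom{n_j}{k}(2\delta^2)^k\Big\}^{1/2}.
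$$
We have $\mathbb E\binom{n_j}k\le(n/J)^k$ and $2\delta^2n/J=1/4$, so the expectation of this bound is at most $2^{-\ell-1}$. Summing over strata and allowing for truncation, the two mixtures are within $1/16+1/50$ in TV.

*Step 3: the risks are separated.* The variance of $\phi_\tau(t_j)$ is at most $1$. By Chebyshev's inequality, $J^{-1}\sum_j\phi_\tau(t_j)$ is within $\tau/16$ of its mean, except with probability at most $256/(J\tau^2)$. This probability is at most $1/16$ when $d_0$ is large enough.

An estimator with error below $\Delta_0\tau/(16\pi_0)$ would therefore distinguish the two priors outside these exceptional events. By Step 2, under one of the priors every estimator has at least that error with probability at least $1/4$. Hence
$$
\mathcal R(n,d)\ge c\,\Delta_0\tau\ge c\,\frac{(J/n)^\gamma}{\log^3n}\ge c\,\frac{(d/n)^\gamma}{\log^4n}.
$$
By Lemma 5, the truncation requirement is met with $K=2$ when $q\ge1/2$, and with $K=O(\log^2n)$ otherwise. ∎
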